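# Optimal Hamiltonian for a quantum state and an arbitrary set of energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirokov found the grounded Hamiltonian $H$ with $\mathrm{Tr}H\rho\le E_0$ that minimizes the maximal entropy $F_H(E)$ at one prescribed energy $E$. We study the problem in which one Hamiltonian has to serve many energies.

Let $\rho$ be a mixed state, and impose arbitrary positive bounds $F_H(E)\le\Phi(E)$, $E>0$, that can be met with finite $\mathrm{Tr}H\rho$. We prove that the least value of $\mathrm{Tr}H\rho$ is attained and give a necessary and sufficient condition for optimality. Apart from a degenerate finite rank case, the optimal levels on the support of $\rho$ are unique. They are obtained from the eigenvalues of $\rho$ by applying the truncated inverse function of the Laplace transform of a measure. Shirokov's solution corresponds to a point mass.

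We also determine by what factor a single Hamiltonian must exceed the one-energy optimum if it is used at all energies. For states of rank at most $n$ the worst-case factor is
$$2+\frac{\ln\ln n}{1+\ln\ln\ln n}+o(1),\qquad n\to\infty .$$
For states of infinite rank and finite entropy we find the exact factor as $E\to\infty$ for each state, and an integral test for its worst-case growth.

**Contents.** 1. Introduction. 2. Preliminaries. 3. The main results. 4. One Hamiltonian for all energies. 5. Examples. 6. An application. Appendix: basic lemmas.

## 1. Introduction

An energy constraint $\mathrm{Tr}H\sigma\le E$ is the usual substitute for a dimension bound in infinite-dimensional quantum information theory. The logarithm of the dimension is then replaced by the maximal entropy
$$F_H(E)=\sup\{S(\sigma)\mid \mathrm{Tr}H\sigma\le E\}. \tag{1}$$
In the continuity bounds that go back to Winter [8], and in the semicontinuity bounds listed in [7, Section 7], the leading term has the form $\varepsilon F_H(E_0/\varepsilon)$. Here $\varepsilon$ is the distance between two states and $E_0$ bounds the mean energy.

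If only a state $\rho$ is given, $H$ can be chosen freely. Shirokov [7, Theorem 1] found, for each fixed $E$, the least value $G(E)$ of $F_H(E)$ over grounded Hamiltonians with $\mathrm{Tr}H\rho\le E_0$, together with the minimizer. This minimizer depends on $E$ and can be poor at other energies. For a thermal state of an oscillator, any one of these minimizers has $F_H(E)\ge\ln E-O(1)$, whereas $G(E)=O(\ln\ln E)$ (Example 2). A constraint meant to describe one fixed set of states, however, cannot change with $\varepsilon$.

This leads to two questions. *Which Hamiltonians are optimal on a given set of energies? How close to $G$ can the function $F_H$ of a single Hamiltonian be?* We obtain the following answers.

A) For arbitrary feasible bounds on $F_H$ there is a Hamiltonian of least mean energy at $\rho$. The optimality criterion says that, above its lowest levels, $\rho$ is a positive combination of its Gibbs states at which the bounds are tight (Theorem 1). This identifies the Hamiltonians that cannot be improved on a closed set of positive energies, provided $F_H<\ln\operatorname{rank}\rho$ there (Corollary 1). For a one-point set it gives the nontrivial case of [7, Theorem 1], with the direct derivation of the optimal Gibbs state requested in a footnote to that theorem.

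B) For every mixed state of finite rank $n$, an explicit Hamiltonian satisfies $F_H\le r_nG$ at all energies, where
$$r_n=2+\frac{\Lambda}{1+\ln\Lambda},\qquad \Lambda=\max\{1,\ln\log_2n\}. \tag{2}$$
The factor $r_n$ is the best possible up to an additive $o(1)$ (Theorem 2).

C) For a state of infinite rank and finite entropy, the least value of $\limsup_{E\to\infty}F_H(E)/G(E)$ is the convergence threshold of an explicit series. For every such state and every $\alpha>0$ one can achieve $F_H\le G\ln G\,(\ln\ln G)^\alpha$ at large energies. For some such states $F_H=O(G\ln G)$ is impossible (Theorem 3).

The closest earlier work is [7], and we know of no treatment of the problem for more than one energy. Choosing constraints so as to minimize a maximal entropy is the minimax entropy principle of Zhu, Wu and Mumford [9]. Mixtures of Gibbs states over the temperature are the "superstatistics" of Beck and Cohen [1], and the inverse function of the associated Laplace transform has been used to build generalized entropies, see [4]. In those works the mixture is assumed, while here it is a consequence of optimality.

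Two of our tools are standard. The separation argument in Lemma 3 follows the usual derivation of multipliers in semi-infinite programming [5]; the additional work concerns infinitely many levels and energies near $0$ and $\infty$. Geometric scales and decompositions into hinge functions, used in Section 4, are familiar from simultaneous optimization of concave costs [3].

Section 3 contains the results in A), and Section 4 those in B) and C). Examples and an application follow in Sections 5 and 6. Two basic lemmas are proved in the Appendix.

## 2. Preliminaries

Let $\mathcal H$ be a separable Hilbert space. Put $\eta(x)=-x\ln x$ and $\mathrm b(x)=\eta(x)+\eta(1-x)$. We write $S$ for both the von Neumann and the Shannon entropy.

We use the class of grounded Hamiltonians from [7]. Thus a *Hamiltonian* is
$$H=\sum_{k=1}^Nh_k|\tau_k\rangle\langle\tau_k|,\qquad 0=h_1\le h_2\le\dots,\qquad N\le\infty,$$
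where $\{\tau_k\}$ is orthonormal and $Z_H(\beta)=\sum_ke^{-\beta h_k}$ is finite for some $\beta$. States not supported on the closed span of $\{\tau_k\}$ have infinite energy. The *Gibbs condition* means that $Z_H(\beta)<\infty$ for all $\beta>0$.

Let $B_H$ be the interval of all $\beta\ge0$ with $\sum_k(1+h_k)e^{-\beta h_k}<\infty$. For $\beta\in B_H$ put
$$\omega_\beta=e^{-\beta H}/Z_H(\beta),\qquad U_H(\beta)=\mathrm{Tr}H\omega_\beta,\qquad S_H(\beta)=S(\omega_\beta).$$
The functions $U_H$ and $S_H$ are continuous on $B_H$. We need three known facts, see [6, Section 3, Proposition 1a] and [7, Section 2].

* **(P1)** $F_H(E)=\inf_{\beta\ge0}(\beta E+\ln Z_H(\beta))$ for $E>0$. The function $F_H$ is finite, continuous and concave on $[0,\infty)$, and $F_H(0)=\ln\dim\ker H$. It increases strictly while it is below $\ln N$, and it reaches $\ln N$ (in the limit, if $N=\infty$).
* **(P2)** $S_H(\beta)=F_H(U_H(\beta))$ for $\beta\in B_H$. If $E>0$ and the supremum (1) is attained, the maximizer is $\omega_\beta$ for some $\beta\in B_H$.
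* **(P3)** Under the Gibbs condition, the set $\{\sigma\mid\mathrm{Tr}H\sigma\le E\}$ is compact and $S$ is continuous on it.

For finite $s\in[0,\ln N]$ let $\Psi_H(s)=\min\{E\ge0\mid F_H(E)\ge s\}$. By (P1) this function is continuous, $\mathrm{Tr}H\sigma\ge\Psi_H(S(\sigma))$ for states of finite energy, and
$$F_H(E)\le s\iff\Psi_H(s)\ge E\qquad(E>0,\ 0\le s<\ln N). \tag{3}$$

Throughout, $\rho=\sum_{i=1}^np_i|\varphi_i\rangle\langle\varphi_i|$ is a mixed state with $p_1\ge p_2\ge\dots>0$ and $2\le n\le\infty$. Let $\mathfrak M(\rho,E_0)$ be the set of Hamiltonians with $\mathrm{Tr}H\rho\le E_0$. We call $H$ *adapted* if $N=n$ and $\tau_i=\varphi_i$.

Operators diagonal in $\{\varphi_i\}$ are identified with sequences, and $h\cdot q=\sum_ih_iq_i$. For a diagonal $H$ it suffices to use diagonal states in (1), since deleting off-diagonal entries preserves the energy and does not decrease the entropy.

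The following reduction is also used in [7].

**Lemma 1.** *If $\mathrm{Tr}H\rho<\infty$, then $N\ge n$, and the adapted Hamiltonian $H_*=\sum_{i=1}^nh_i|\varphi_i\rangle\langle\varphi_i|$ satisfies $F_{H_*}\le F_H$ and $\mathrm{Tr}H_*\rho\le\mathrm{Tr}H\rho$. If $N=n$ and the last inequality is an equality, then $H=WH_*W^*$ for a unitary $W$ commuting with $\rho$.*

*Proof.* The support of $\rho$ lies in the closed span of $\{\tau_k\}$, so $N\ge n$. The first inequality follows from (P1).

Let $P_t$ project onto the span of the $\tau_k$ with $h_k\le t$. Then $\mathrm{Tr}H\rho=\int_0^\infty(1-\mathrm{Tr}P_t\rho)\,dt$. By Ky Fan's principle, $\mathrm{Tr}P_t\rho$ is at most the sum of the $\operatorname{rank}P_t$ largest eigenvalues of $\rho$. This gives the second inequality. Equality in Ky Fan's principle forces the range of $P_t$ to be spanned by corresponding eigenvectors. In that case the $\tau_k$ can be chosen with $\rho\tau_k=p_k\tau_k$. $\square$

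**Lemma 2.** *Let $h$ be adapted, $h\cdot p<\infty$ and $\varepsilon>0$. There is an adapted Hamiltonian $u$ satisfying the Gibbs condition such that $u_2>0$, $u\cdot p<\varepsilon$ and, if $n=\infty$, $u_i/h_i\to\infty$.*

*Proof.* Only $n=\infty$ needs an argument. Since $\sum p_i(1+h_i)$ converges, there are positive $\lambda_i\uparrow\infty$ with $\sum p_i\lambda_i(1+h_i)<\varepsilon$. Take $u_1=0$ and $u_i=\lambda_i(1+h_i)$ for $i\ge2$. $\square$

Finally we recall the one-energy solution. For $\theta>0$ let $\langle\theta\rho\rangle$ be the unique diagonal state $q$ with
$$q_i=\min\{q_1,\theta p_i\},\qquad i\ge2. \tag{4}$$
This is the state denoted by $\langle\theta\rho\rangle_{\rm q}$ in [7]. Put $G(E)=S(\langle E\rho\rangle)$ and $G(0)=0$. If $S(\rho)<\infty$, then Theorems 1, 2 and Corollary 1 of [7] give the following.

* **(P4)** $G(E)=\min\{F_H(E)\mid H\in\mathfrak M(\rho,1)\}$. If $G(E)<\ln n$, the minimum is attained at the adapted Hamiltonian with $h_i$ proportional to $\ln(q_1/q_i)$ and $h\cdot p=1$, where $q=\langle E\rho\rangle$. The function $G$ is nondecreasing, concave and continuously differentiable on $(0,\infty)$. Moreover $G(0+)=0$, $G(1)=S(\rho)$, $G(\infty)=\ln n$, and $G(E)=o(E)$ as $E\to\infty$.

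## 3. The main results

Let $\Phi:(0,\infty)\to(0,+\infty]$ be any function. The value $+\infty$ means that nothing is required at that energy. Call a Hamiltonian *admissible* if
$$\mathrm{Tr}H\rho<\infty\qquad\text{and}\qquad F_H(E)\le\Phi(E)\ \text{ for all }E>0.$$
Call it *minimal* if it has the least value of $\mathrm{Tr}H\rho$ among admissible Hamiltonians. The bounds $\Phi$ can be met within $\mathfrak M(\rho,E_0)$ exactly when $E_0$ is at least this value.

By Lemma 1 only the energies in $T=\{E\mid\Phi(E)<\ln n\}$ matter, and we assume $T\ne\emptyset$. Let $\Gamma$ be the closure in $\mathbb R^2$ of $\{(E,\Phi(E))\mid E\in T\}$. Put
$$\Delta=\limsup_{E\to0^+}\frac{\eta(E)}{\Phi(E)},\qquad \mathcal C_H=\{\beta\in B_H\mid (U_H(\beta),S_H(\beta))\in\Gamma\}.$$
Thus $\mathcal C_H$ consists of the inverse temperatures at which the bounds are tight, and $\Delta=0$ if $\inf T>0$. For a nonnegative Borel measure $\nu$ on $[0,\infty)$, possibly zero or infinite, write
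$$L_\nu(x)=\int e^{-\beta x}\,\nu(d\beta).$$

**Theorem 1.** *Let $\rho$ be a mixed state, let $T\neq\emptyset$, and suppose that an admissible Hamiltonian exists.*

A) *There is an adapted minimal Hamiltonian. Every admissible Hamiltonian has $h_2\ge\Delta$.*

B) *An adapted admissible Hamiltonian $H$ is minimal if and only if there is a measure $\nu$ concentrated on $\mathcal C_H$ such that*
$$L_\nu(h_i)\le p_i\ \text{ for all } i\ge2,\quad\text{with equality whenever } h_i>\Delta. \tag{5}$$

C) *Assume that $n=\infty$ or $\sup_T\Phi<\ln n$. Then the adapted minimal Hamiltonian $H$ is unique, and its levels are*
$$h_1=0,\qquad h_i=\min\{x\ge\Delta\mid L_\nu(x)\le p_i\},\quad i\ge2. \tag{6}$$
*If moreover $\nu\ne0$, which is automatic when $n=\infty$ or $\Delta=0$, then every minimal Hamiltonian equals $WHW^*$ for a unitary $W$ commuting with $\rho$.*

**Remark 1.** An admissible Hamiltonian exists whenever $S(\rho)<\infty$, $T$ is bounded and $\inf\Phi>0$. Indeed, by (P1) a large multiple of the Hamiltonian with $h_i=1-\ln p_i$, $i\ge2$, is admissible. If $T$ has $k$ points, then $\nu$ has at most $k$ atoms, so the whole spectrum (6) is described by at most $2k$ numbers.

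Call $H\in\mathfrak M(\rho,E_0)$ *optimal on a set $T$* if no $H'\in\mathfrak M(\rho,E_0)$ satisfies $F_{H'}\le F_H$ on $T$ with strict inequality at some point of $T$. For $T=\{E\}$ this is the optimality studied in [7].

**Corollary 1.** *Let $T\subset(0,\infty)$ be nonempty and closed in $\mathbb R$. Let $H\in\mathfrak M(\rho,E_0)$ be adapted, with $F_H<\ln n$ on $T$. Then $H$ is optimal on $T$ if and only if $\mathrm{Tr}H\rho=E_0$ and (5) holds with $\Delta=0$ for a measure $\nu$ concentrated on $\{\beta\in B_H\mid U_H(\beta)\in T\}$.*

**Remark 2.** Let $T=\{E\}$. Then $\nu$ is a point mass at some $\beta$. Condition (5) says that the Gibbs state $q=\omega_\beta$ satisfies $q_i\le\theta p_i$ for $i\ge2$ and some $\theta>0$, with equality when $h_i>0$. Multiplying by $h_i$ and summing gives $\theta=E/E_0$. Since $q$ is constant and maximal on $\ker H$, it satisfies (4), that is, $q=\langle\theta\rho\rangle$.

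Conversely, let $S(\rho)<\infty$ and let $q=\langle\theta\rho\rangle$ be nonuniform. The levels $h_i=\beta^{-1}\ln(q_1/q_i)$, with $\beta$ fixed by $h\cdot p=E_0$, satisfy $h\cdot q=E$ and the condition of Corollary 1. This is case B of [7, Theorem 1]. The proofs in this section do not use (P4).

*Proof of Theorem 1.* A) By Lemma 1 there is a minimizing sequence of adapted admissible Hamiltonians $h^k$. The numbers $p_ih_i^k$ are bounded, so we may assume that $h^k\to h$ coordinatewise. By Fatou's lemma, $h\cdot p$ does not exceed the infimum.

Fix $E\in T$. By (P1) there are $\beta_k\ge0$ with $\beta_kE+\ln Z_{h^k}(\beta_k)\le\Phi(E)+1/k$. They are bounded, because $Z_{h^k}\ge1$. For a limit point $\beta$, Fatou's lemma gives $\beta E+\ln Z_h(\beta)\le\Phi(E)$. Hence $h$ is a Hamiltonian and $F_h(E)\le\Phi(E)$. Outside $T$ we have $F_h\le\ln n\le\Phi$. So $h$ is minimal.

Now let $H$ be admissible and $a>h_2$. For $E<a$, the distribution $(1-E/a,E/a)$ on the two lowest levels has energy at most $E$. Thus $\Phi(E)\ge\eta(E/a)\sim\eta(E)/a$ as $E\to0$, and so $\Delta\le a$.

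B) Necessity is Lemma 3 in the Appendix. For sufficiency, note that by (3) and continuity every admissible $H'$ satisfies
$$\Psi_{H'}(s)\ge E\qquad\text{for all }(E,s)\in\Gamma. \tag{7}$$
Let $H$ and $\nu$ satisfy the condition, and let $H'$ be adapted and admissible. For $\beta\in\mathcal C_H$, (7) applied to the Gibbs state $\omega_\beta$ of $H$ gives
$$\mathrm{Tr}H'\omega_\beta\ge\Psi_{H'}(S_H(\beta))\ge U_H(\beta).$$
The numbers $\pi_i=p_i-L_\nu(h_i)$, $i\ge2$, are nonnegative and vanish unless $h_i=\Delta$. Since $h'_1=h_1=0$ and $h'_i\ge\Delta$ for $i\ge2$,
$$\begin{aligned}\mathrm{Tr}H'\rho&=\sum_{i\ge2}\pi_ih'_i+\int Z_H(\beta)\,\mathrm{Tr}H'\omega_\beta\ \nu(d\beta)\\&\ge\Delta\sum_{i\ge2}\pi_i+\int Z_H(\beta)\,U_H(\beta)\,\nu(d\beta)=\mathrm{Tr}H\rho .\end{aligned}\tag{8}$$
By Lemma 1, $H$ is minimal.

C) We have $H\ne0$ because $T\ne\emptyset$. The assumption gives $0\notin\mathcal C_H$. Hence $L_\nu$ either vanishes or decreases strictly where it is finite, and (5) implies (6). If $n=\infty$ or $\Delta=0$, then some $h_i$ exceeds $\Delta$, so $\nu\ne0$.

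Let $H'$ be another adapted minimal Hamiltonian, so that equality holds in (8). If $\nu=0$, all $\pi_i$ are positive, and $h'_i=\Delta=h_i$ for $i\ge2$. Otherwise $\mathrm{Tr}H'\omega_\beta=U_H(\beta)>0$ for some $\beta\in\mathcal C_H$. By (7) and (3),
$$F_{H'}(U_H(\beta))\le S_H(\beta). \tag{9}$$
By (P2), $\omega_\beta$ is then a Gibbs state of $H'$. Hence $\beta'h'=\beta h$ for some $\beta'$, and equality of the mean energies gives $h'=h$.

Finally, let $\nu\ne0$ and let $H'$ be any minimal Hamiltonian, with $N'$ levels. Then $H'_*=H$, and (9) still holds for $\beta\in\mathcal C_H$. By (P2), the copy of $\omega_\beta$ on the first $n$ eigenvectors of $H'$ is a Gibbs state of $H'$. Such a state has rank $N'$, so $N'=n$, and the last claim of Lemma 1 applies. $\square$

*Proof of Corollary 1.* Put $\Phi=F_H$ on $T$ and $\Phi=+\infty$ elsewhere. Then $\Delta=0$, and $\mathcal C_H=\{\beta\in B_H\mid U_H(\beta)\in T\}$ by (P2). If $n<\infty$, then $T$ is bounded by (P1), hence compact. So part C applies for every $n$. By part B it remains to show that $H$ is optimal on $T$ exactly when it is minimal and $\mathrm{Tr}H\rho=E_0$.

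If the latter property fails, some admissible $H'$ has $\mathrm{Tr}H'\rho<E_0$. Then $\lambda H'\in\mathfrak M(\rho,E_0)$ for some $\lambda>1$, and $F_{\lambda H'}(E)=F_{H'}(E/\lambda)<F_H(E)$ on $T$. If it holds, every admissible $H'\in\mathfrak M(\rho,E_0)$ is minimal, and $F_{H'}=F_H$ by part C. $\square$

## 4. One Hamiltonian for all energies

Since $F_{\lambda H}(\lambda E)=F_H(E)$, we now put $E_0=1$. Let $S(\rho)<\infty$. Every $H\in\mathfrak M(\rho,1)$ has $F_H\ge G$, and we ask how small the ratio $F_H/G$ can be kept.

Let $V:[0,\ln n)\to[0,\infty)$ be the inverse function of $G$. By (P4) it is convex, continuously differentiable on $(0,\ln n)$, and $V(0)=0$. For $0<y<\ln n$ let $H_y$ be the minimizer in (P4) at the energy $V(y)$. Its levels depend continuously on $y$, and
$$\mathrm{Tr}H_y\rho=1,\qquad F_{H_y}(V(y))=y.$$

### 4.1. States of finite rank

**Theorem 2.** *Let $r_n$ be defined by (2).*

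A) *For every mixed state $\rho$ of rank $n<\infty$ there is $H\in\mathfrak M(\rho,1)$ such that $F_H(E)\le r_nG(E)$ for all $E>0$. For $n\ge3$ one can take*
$$H=\frac1{r_n}\left(\frac Qd+H_{y_0}+\frac1{1+\ln\Lambda}\int_{y_0}^{\ln n}H_y\,\frac{dy}y\right), \tag{10}$$
*where $Q=\sum_{i=2}^n|\varphi_i\rangle\langle\varphi_i|$, $d=1-p_1$ and $y_0=G(1/(2d))$.*

B) *For every $\gamma>0$ and all sufficiently large $n$ there is a mixed state $\rho$ of rank at most $n$ such that every $H\in\mathfrak M(\rho,1)$ has $F_H(E)>(r_n-\gamma)G(E)$ for some $E\ge1$.*

*Consequently, as $n\to\infty$,*
$$\sup_{2\le\operatorname{rank}\rho\le n}\ \inf_{H\in\mathfrak M(\rho,1)}\ \sup_{E>0}\ \frac{F_H(E)}{G(E)}=2+\frac{\ln\ln n}{1+\ln\ln\ln n}+o(1),$$
*and the same holds with $E\ge1$ in place of $E>0$.*

*Proof.* A) For $n=2$, the levels $0,1/p_2$ give $F_H=G$. Let $n\ge3$, and put $\lambda=1/(1+\ln\Lambda)$ and $r=r_n=2+\lambda\Lambda$. Let $\hat p=(p_i/d)_{i\ge2}$ and $\hat S=S(\hat p)>0$.

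For $z\le1/2$, (4) gives $\langle(z/d)\rho\rangle=(1-z,z\hat p)$. Hence
$$G(z/d)=\mathrm b(z)+z\hat S,\qquad 0\le z\le1/2. \tag{11}$$
In particular $\ln2\le y_0<\ln n$, and $H_{y_0}$ has the levels $-\ln\hat p_i/(d\hat S)$, $i\ge2$. The operator (10) is adapted, and $\mathrm{Tr}H\rho\le(2+\lambda\Lambda)/r=1$.

It suffices to prove that every distribution $q$, with $s=S(q)$, satisfies
$$\mathrm{Tr}Hq\ge V(s/r). \tag{12}$$
Indeed, $\mathrm{Tr}Hq\le E$ then implies $s\le rG(E)$.

*Case $s\le y_0$.* Write $q=(1-x,x\hat q)$ and $z=d\,\mathrm{Tr}(Q/d+H_{y_0})q$. Nonnegativity of the relative entropy gives $z\ge x+xS(\hat q)/\hat S$. If $z\le1/2$, then (11) yields
$$G(z/d)\ge\mathrm b(x)+xS(\hat q)=s.$$
If $z>1/2$, then $G(z/d)\ge y_0\ge s$. In both cases $r\,\mathrm{Tr}Hq\ge z/d\ge V(s)\ge rV(s/r)$, where the last step uses convexity.

*Case $s>y_0$.* Let $m$ be the measure on $[0,\ln n)$ with $m([0,y])=V'(y)$, so that $V(y)=\int(y-a)_+\,m(da)$. The concave function $F_{H_y}$ dominates $G$ and touches it at $V(y)$. Its supporting line at that point is therefore the tangent of $G$. Combining this with $s\le F_{H_y}(\mathrm{Tr}H_yq)$, we get
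$$\mathrm{Tr}H_yq\ge V(y)+V'(y)(s-y)=\int_{[0,y]}(s-a)\,m(da).$$
Insert this into (10) for $y_0\le y<s$, discard nonnegative terms and change the order of integration:
$$r\,\mathrm{Tr}Hq\ge\int_{[0,y_0]}(s-a)\,m(da)+\int_{(y_0,s)}\lambda(s-a)\ln\frac sa\ m(da). \tag{13}$$
For $K>1$ we have $\ln(\Lambda/K)\le\Lambda/K-1$, that is, $\lambda\ln K\ge1-\lambda\Lambda/K$. Hence
$$\lambda(K-1)\ln K\ge K-1-\lambda\Lambda\ge K-r.$$
With $K=s/a$, this shows that the second integrand in (13) is at least $(s-ra)_+$. So is the first. Thus $r\,\mathrm{Tr}Hq\ge\int(s-ra)_+\,m(da)=rV(s/r)$, which proves (12).

B) Fix $\gamma>0$, and put $C=r_n-\gamma$, so that $C\sim\Lambda/\ln\Lambda$. For large $n$ define
$$\xi=\frac1{\ln\Lambda},\qquad\Lambda'=\ln\frac{\xi^3\ln n}2,\qquad k=\Big\lfloor\frac{\Lambda'}{\ln\Lambda'}\Big\rfloor,\qquad K=e^{\Lambda'/k}.$$
Then $\Lambda'=\Lambda-O(\ln\ln\Lambda)$ and $K\ge\Lambda'\ge C$. Let $\ell_j=\xi^{-3}K^{j-1}$ for $1\le j\le k+1$, so that $\ell_{k+1}=\frac12\ln n$.

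For small $\delta>0$ define a state $\rho_\delta$ as follows. The indices $1,2$ are followed by consecutive blocks $I_1,\dots,I_{k+1}$ of sizes $\lceil e^{\ell_j}\rceil$. Put $p_2=\delta$, spread the weight $w_j=\xi\delta^j$ uniformly over $I_j$, and give the remaining weight to the index $1$. The rank is at most $2\lceil\sqrt n\,\rceil\le n$.

Suppose that B fails for this $n$. By Lemma 1, each $\rho_\delta$ then has an adapted $H\in\mathfrak M(\rho_\delta,1)$ with $F_H\le CG$ on $[1,\infty)$. Let $e_j$ be the mean of $h_i$ over $I_j$, and let $E_j=\max\{1,e_j\}$. The uniform distribution on $I_j$ shows that
$$\ell_j\le F_H(E_j)\le CG(E_j). \tag{14}$$
Keep $n$ fixed and let $\delta\to0$. Since $\delta h_2+\sum w_je_j\le1$, along a subsequence we have $\delta h_2\to x_0$ and $w_jE_j\to x_j$, where
$$x_0+x_1+\dots+x_{k+1}\le1. \tag{15}$$
Note that $w_lE_j\to0$ for $l>j$. We bound each term of (15) from below.

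*The term $x_0$.* As $\delta\to0$, we have $G(1)=S(\rho_\delta)\sim(1+\xi)\eta(\delta)$. For $x>x_0$, the distribution $(1-\delta/x,\delta/x)$ eventually has energy at most $1$, so $\eta(\delta/x)\le CG(1)$. In the limit, $1/x\le C(1+\xi)$. Hence $Cx_0\ge1-\xi$.

*The term $x_1$.* We claim that $Cx_1\ge1-O(\xi)$, and may assume $Cx_1<1$. By (4), any limit point of $\langle E_1\rho_\delta\rangle$ has mass at most $x_1/\xi$ on the index $2$, at most $x_1$ on $I_1$, and none on later blocks. Its mass off the index $1$ is thus at most $z=2/(\xi C)<1/2$. So its entropy is at most $\mathrm b(z)+z\ln2+x_1(\ell_1+1)$. Now (14) gives
$$\ell_1\le Cz\ln(2e/z)+1+Cx_1\ell_1=O(\xi^{-2})+Cx_1\ell_1 .$$
Since $\ell_1=\xi^{-3}$, the claim follows.

*The terms $x_j$, $j\ge2$.* By (14) and Lemma 4 in the Appendix, $\ell_j\le C(\ell_{j-1}+4+x_j\ell_j)$. Hence $Cx_j\ge1-C/K-4C/\ell_j$. Moreover, $\sum_{j\ge2}C/\ell_j=O(\xi^3)$.

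Substituting these bounds into (15), we obtain $C(1+k/K)\ge k+2-O(\xi)$. Now let $n\to\infty$. Since $k/K\to0$,
$$C\ge2+\frac k{1+k/K}-o(1)=2+\frac{\Lambda'}{\ln K+\Lambda'/K}-o(1).$$
Write $\ln K=\ln\Lambda'+t$, where $0\le t\le(\ln\Lambda')/k$. The last denominator equals $\ln\Lambda'+t+e^{-t}\le1+\ln\Lambda'+t^2$, and $\Lambda't^2\to0$. Also, the derivative of $x/(1+\ln x)$ lies in $[0,1/\ln x]$ for $x>1$, so replacing $\Lambda'$ by $\Lambda$ changes this function by $o(1)$. Therefore $C\ge r_n-o(1)$, which is false for large $n$. This proves B.

The final formula follows because $r_n$ is nondecreasing and $\Lambda=\ln\ln n+O(1)$. $\square$

### 4.2. States of infinite rank

For a state of infinite rank and finite entropy put
$$\kappa(\rho)=\inf\Big\{C>0\ \Big|\ \sum_{i}p_i\,V\Big(\frac{\ln i}C\Big)<\infty\Big\},\qquad\inf\emptyset=+\infty. \tag{16}$$

**Theorem 3.** A) *For every state $\rho$ of infinite rank and finite entropy,*
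$$\min_{H\in\mathfrak M(\rho,1)}\ \limsup_{E\to\infty}\frac{F_H(E)}{G(E)}=\kappa(\rho).$$

B) *Let $c:[1,\infty)\to[2,\infty)$ be nondecreasing. The following are equivalent:*

* (i) $\displaystyle\int_1^\infty\frac{dy}{y\,c(y)\ln c(y)}<\infty$;
* (ii) *every state $\rho$ of infinite rank and finite entropy has an $H\in\mathfrak M(\rho,1)$ with $F_H(E)\le c(G(E))\,G(E)$ for all sufficiently large $E$.*

*The minimizer in A (when $\kappa(\rho)<\infty$) and the Hamiltonian in (ii) can be chosen to satisfy the Gibbs condition.*

Condition (i) holds if $c(y)=\ln y\,(\ln\ln y)^\alpha$ for large $y$, with $\alpha>0$. It fails if $c(y)=\ln y\,\ln\ln\ln y$ for large $y$. This gives the claims in item C) of the Introduction.

*Proof.* A) Suppose that $F_H(E)\le CG(E)$ for large $E$. By Lemma 1 we may take $H$ adapted. The uniform distribution on the first $i$ levels gives $\ln i\le F_H(h_i)$. Hence $h_i\ge V((\ln i)/C)$ for large $i$, and so $C\ge\kappa(\rho)$.

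Conversely, let $\kappa(\rho)<\infty$ and $C_k=\kappa(\rho)+1/k$. Choose $M_k\ge1$ with $\sum_{i>M_k}p_iV((\ln i)/C_k)\le2^{-k}$, and put
$$h_i=\sum_{k:\,M_k<i}V\big((\ln i)/C_k\big).$$
This sequence is nondecreasing, $h_1=0$ and $h\cdot p\le1$. Since $G(E)=o(E)$, we have $h_i/\ln i\to\infty$, so the Gibbs condition holds.

If $h\cdot q\le E$, then by Jensen's inequality
$$\sum_iq_i\ln i\le\ln M_k+C_k\sum_iq_iG(h_i)\le\ln M_k+C_kG(E).$$
Nonnegativity of the relative entropy with respect to the distribution $i^{-a}/\zeta(a)$ gives
$$S(q)\le a\sum_iq_i\ln i+\ln\zeta(a),\qquad a>1. \tag{17}$$
As $G(E)\to\infty$, it follows that $\limsup F_H/G\le aC_k$. Let $a\to1$ and $k\to\infty$.

B) Define $y_0=1$, $c_j=c(y_j)$ and $y_{j+1}=c_jy_j$. The integral in (i) over $[y_j,y_{j+1}]$ is at most $1/c_j$. It is at least $\ln c_j/(c_{j+1}\ln c_{j+1})$, which is at least $1/(4c_j)$ if $c_{j+1}\le2c_j$. The indices with $c_{j+1}>2c_j$ contribute at most a geometric series to $\sum1/c_j$. Hence (i) is equivalent to $\sum_j1/c_j<\infty$.

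Assume (i), and choose $j_0$ with $\sum_{j\ge j_0}1/c_j\le1/2$. Put
$$H=u+\sum_{j\ge j_0}c_j^{-1}H_{y_{j+1}},$$
where $u$ is given by Lemma 2 with $\varepsilon=1/2$. Then $H\in\mathfrak M(\rho,1)$, and $H$ satisfies the Gibbs condition.

Let $y_j\le G(E)\le y_{j+1}$ with $j\ge j_0$, and put $E'=V(y_{j+1})\ge E$. By concavity of $F_{H_{y_{j+1}}}$,
$$F_H(E)\le F_{H_{y_{j+1}}}(c_jE)\le y_{j+1}\max\{1,c_jE/E'\}.$$
Here $y_{j+1}=c_jy_j\le c_jG(E)$, and $y_{j+1}E/E'\le G(E)$ by concavity of $G$. So $F_H(E)\le c_jG(E)\le c(G(E))G(E)$, which is (ii).

Assume that (i) fails. By monotonicity, $\sum_j1/c_{2j}=\infty$. Let the index $1$ be followed by consecutive blocks $I_j$, $j\ge1$, of sizes $\lceil e^{\ell_j}\rceil$, where $\ell_j=y_{2j+1}$. Spread over the blocks, uniformly, the weights
$$w_1=\frac14,\qquad w_j=\frac{4^{-j}}{\ell_j+1}\,w_{j-1}\quad(j\ge2),$$
and give the remaining weight to the index $1$. This defines a state $\rho$ of infinite rank and finite entropy.

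Suppose that $H\in\mathfrak M(\rho,1)$ satisfies the inequality in (ii). We may take $H$ adapted. Let $e_j$ be the mean of $h_i$ over $I_j$. Then $e_j\to\infty$ and $\sum w_je_j\le1$. For large $j$,
$$y_{2j}\,c(y_{2j})=\ell_j\le F_H(e_j)\le G(e_j)\,c(G(e_j)),$$
and so $G(e_j)\ge y_{2j}$. For $l>j$ we have $e_jw_l\le w_l/w_j\le4^{-l}/(\ell_l+1)$. Hence Lemma 4 gives
$$y_{2j}\le y_{2j-1}+5+w_je_j\,c_{2j}y_{2j}.$$
Since $y_{2j-1}\le y_{2j}/2$, we get $w_je_j\ge1/(4c_{2j})$ for large $j$. This contradicts $\sum w_je_j\le1$. $\square$

## 5. Examples

**Example 1.** Let $n=\infty$ and $\sum ip_i<\infty$. Let $\hat N$ be the number operator, with levels $h_i=i-1$, and take $\Phi(E)=F_{\hat N}(E)=(E+1)\ln(E+1)-E\ln E$. Then $\Delta=1$ and $\mathcal C_{\hat N}=(0,\infty)$. By Theorem 1, $\hat N$ has the least mean energy among Hamiltonians with $F_H\le F_{\hat N}$ if and only if
$$p_2\ge L_\nu(1),\qquad p_i=L_\nu(i-1)\quad(i\ge3)$$
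for some measure $\nu$ on $(0,\infty)$. This covers all mixtures of thermal states with finite mean energy. One of them is $p_i=i^{-a}/\zeta(a)$, $a>2$, for which $\nu$ is proportional to $\beta^{a-1}e^{-\beta}d\beta$.

**Example 2.** The uniform state on the first $j$ eigenvectors is dominated by $\rho/(jp_j)$. By (P4), $V(\ln j)\le1/(jp_j)$. So the $i$-th term in (16) is at most $p_i/(jp_j)$ with $j=\lceil i^{1/C}\rceil$. For a geometric spectrum, and for $p_i\asymp i^{-a}$ with $a>1$, these bounds are summable for every $C>1$. Thus $\kappa(\rho)=1$: a single Hamiltonian satisfying the Gibbs condition has $F_H(E)\sim G(E)$ as $E\to\infty$.

For a geometric spectrum no one-energy minimizer has this property. By (4) and (17),
$$G(E)\le2y+2E\sum_{\ln i>y}p_i\ln i+\ln\zeta(2),\qquad y>0. \tag{18}$$
Taking $e^y$ to be a large multiple of $\ln E$ gives $G(E)=O(\ln\ln E)$. On the other hand, any fixed minimizer from (P4) has $h_i=O(i)$, and hence $F_H(E)\ge\ln E-O(1)$.

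**Example 3.** Let $p_i\asymp1/(i\ln^ai)$ for $i\ge2$, with $a>2$. The entropy is finite. Inequality (18) with $y=E^{1/(a-1)}$ gives $G(E)=O(E^{1/(a-1)})$. So for every $C$, the terms in (16) eventually exceed a positive multiple of $1/(i\ln i)$. Hence $\kappa(\rho)=\infty$, and no single Hamiltonian stays within a constant factor of $G$.

## 6. An application

The following consequence of [2, Theorem 1] is stated in [7, Section 7.2]. If $\mathrm{Tr}H\varrho\le1$ and $\frac12\|\varrho-\sigma\|_1\le\varepsilon\le1$, then
$$S(\varrho)-S(\sigma)\le\varepsilon F_H(1/\varepsilon)+\mathrm b(\min\{\varepsilon,1/2\}). \tag{19}$$
For the single state $\varrho=\rho$ one may choose a new $H$ for each $\varepsilon$. This gives the leading term $\varepsilon G(1/\varepsilon)$ of [7].

Section 4 gives the cost of having (19) on one energy-constrained set containing $\rho$, for all $\varepsilon$ at once. If $\rho$ has finite rank $n\ge2$, the Hamiltonian of Theorem 2A defines such a set, with leading term at most $r_n\,\varepsilon G(1/\varepsilon)$. By Theorem 2B, no choice of $H$ in (19) lowers the worst-case factor $r_n$ by more than $o(1)$. For the states of Example 2 there is such a set with leading term $(1+o(1))\,\varepsilon G(1/\varepsilon)$ as $\varepsilon\to0$. The same conclusions hold for the other bounds listed in [7, Section 7.1], whose leading terms have the same form.

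## Appendix: basic lemmas

**Lemma 3.** *In the setting of Theorem 1, let $H$ be adapted and minimal. Then (5) holds for a measure $\nu$ concentrated on $\mathcal C_H$.*

*Proof.* Let $J$ be the set of indices $i\ge2$, and let $J_0=\{i\in J\mid h_i=\Delta\}$, a finite set. Recall from Theorem 1A that $h_i\ge\Delta$ on $J$. Let $\mathcal K\subset\mathbb R^J$ be the convex cone of all sequences
$$\big(L_\nu(h_i)+\pi_i\big)_{i\in J},$$
where $\nu$ is a measure on the closure $\overline{\mathcal C_H}\subset[0,\infty)$ with $L_\nu(h_2)<\infty$, and $\pi\ge0$ is supported on $J_0$.

*Step 1: if $\mathcal C_H$ is unbounded, then $h_2=\Delta$.* This is clear if $h_2=0$. Let $h_2>0$ and $\beta\to\infty$. Both $U_H(\beta)$ and $\ln Z_H(\beta)$ are of exact order $e^{-\beta h_2}$. Hence
$$S_H(\beta)=\beta U_H(\beta)+\ln Z_H(\beta)\sim\eta(U_H(\beta))/h_2.$$
For $\beta\in\mathcal C_H$, the point $(U_H(\beta),S_H(\beta))$ is a limit of points $(E,\Phi(E))$. So $\Delta\ge h_2$.

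*Step 2: $\mathcal K$ is closed in the product topology.* This topology is metrizable. Take a convergent sequence in $\mathcal K$, given by $\nu_k$ and $\pi^k$. The measures $\mu_k=e^{-\beta h_2}\nu_k$ have bounded masses, and the vectors $\pi^k$ are bounded. Along a subsequence, $\pi^k\to\pi$ and $\mu_k\to\mu$ weakly on the compact space $[0,\infty]$.

Each function $e^{-\beta(h_i-h_2)}$, $i\in J$, extends continuously to $[0,\infty]$. Its value at $\infty$ is $1$ if $h_i=h_2$ and $0$ otherwise. So the limit sequence is
$$L_\nu(h_i)+\pi_i+\mu(\{\infty\})\,\mathbf 1_{\{h_i=h_2\}},\qquad\nu=e^{\beta h_2}\mu|_{[0,\infty)},$$
and $\nu$ is carried by $\overline{\mathcal C_H}$. If $\mu(\{\infty\})>0$, then $\mathcal C_H$ is unbounded, and by Step 1 the last term is supported on $J_0$. Thus the limit lies in $\mathcal K$.

*Step 3: $(p_i)_{i\in J}\in\mathcal K$.* Suppose not. By the separation theorem there is a finitely supported sequence $v$, with $v_1=0$, such that
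$$v\cdot p<0,\qquad v_i\ge0\ \ (i\in J_0),\qquad v\cdot\omega_\beta\ge0\ \ (\beta\in\mathcal C_H).$$
Let $M=\max|v_i|$. Take $u$ from Lemma 2 with $\varepsilon=-v\cdot p$, and put $z=u+v$. Then $z_1=0$ and
$$z\cdot p<0,\qquad z_i>0\ \ (i\in J_0),\qquad z\cdot\omega_\beta\in(0,+\infty]\ \ (\beta\in\mathcal C_H). \tag{20}$$

Only finitely many $z_i$ are negative, and for these $h_i>\Delta\ge0$. So for small $t>0$ the sequence $h+tz$ defines a diagonal Hamiltonian, possibly with reordered levels. Its mean energy is less than that of $H$, so it is not admissible. Hence there are $t_k\to0^+$, $E_k\in T$ and distributions $q^k$ with
$$(h+t_kz)\cdot q^k\le E_k,\qquad S(q^k)>\Phi(E_k).$$
Since $H$ is admissible, $h\cdot q^k>E_k$. Therefore $z\cdot q^k<0$. Write $q^k=(1-x_k,x_k\hat q^k)$, where $x_k>0$ and $\hat q^k$ is a distribution on $J$. We obtain
$$z\cdot\hat q^k<0,\qquad u\cdot\hat q^k\le M,\qquad0<h\cdot\hat q^k-E_k/x_k\le t_kM. \tag{21}$$

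By (P3) applied to $u$, along a subsequence we have $\hat q^k\to\hat q$ in $\ell_1$, $S(\hat q^k)\to S(\hat q)<\infty$ and $x_k\to x$. Also $h\cdot\hat q^k\to a:=h\cdot\hat q<\infty$. For $n=\infty$ this uses $u\cdot\hat q^k\le M$ and $h_i/u_i\to0$.

By Fatou's lemma, $z\cdot\hat q\le0$. In view of (20), $\hat q$ is not supported on $J_0$. Together with (21) this gives
$$E_k/x_k\to a>\Delta.$$

If $x=0$, then $E_k\to0$ and
$$\Phi(E_k)<S(q^k)=\mathrm b(x_k)+x_kS(\hat q^k)\sim\eta(x_k)\sim\eta(E_k)/a.$$
This yields $\Delta\ge a$, a contradiction.

If $x>0$, put $q=(1-x,x\hat q)$. Then $E_k\to E:=h\cdot q>0$, and
$$F_H(E_k)\le\Phi(E_k)<S(q^k)\to S(q)\le F_H(E).$$
By continuity of $F_H$, we get $S(q)=F_H(E)$ and $(E,S(q))\in\Gamma$. By (P2), $q=\omega_\beta$ for some $\beta$, and this $\beta$ lies in $\mathcal C_H$. But $z\cdot q\le0$, contrary to (20).

*Step 4.* Step 3 gives (5) with a measure $\nu$ on $\overline{\mathcal C_H}$. We have
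$$\int\sum_ih_ie^{-\beta h_i}\,\nu(d\beta)\le h\cdot p<\infty,$$
so $\nu$ is concentrated on $B_H$. Since $U_H$ and $S_H$ are continuous on $B_H$ and $\Gamma$ is closed, $\overline{\mathcal C_H}\cap B_H=\mathcal C_H$. $\square$

**Lemma 4.** *Suppose that the indices of $\rho$ consist of one or two initial indices followed by finitely or infinitely many consecutive blocks $I_1,I_2,\dots$. Let $I_j$ have size $\lceil e^{\ell_j}\rceil$ and total weight $w_j$, where $\ell_1\ge2$ and $\ell_{j+1}\ge2\ell_j$. Then for $j\ge2$ and $E>0$,*
$$G(E)\le\ell_{j-1}+4+Ew_j\ell_j+\sum_{l>j}\Big(\sqrt{Ew_l}+Ew_l(\ell_l+1)\Big).$$

*Proof.* Let $t_l$ be the mass of $\langle E\rho\rangle$ on $I_l$, and let $t$ be its mass on the indices preceding $I_j$. By (4), $t_l\le\min\{1,Ew_l\}$.

The block sizes at least double at each step, so at most $2|I_{j-1}|\le e^{\ell_{j-1}+2}$ indices precede $I_j$. Also $\ln|I_l|\le\ell_l+1$. The grouping property of the entropy gives
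$$G(E)\le\eta(t)+t(\ell_{j-1}+2)+\sum_{l\ge j}\big(\eta(t_l)+t_l(\ell_l+1)\big).$$
It remains to use $\eta(t)+\eta(t_j)\le1$, $t_j(\ell_j+1)\le Ew_j\ell_j+1$, and $\eta(t_l)\le\sqrt{t_l}$ for $l>j$. $\square$
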